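# Optimal Rates for Random Multi-Constraint Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex optimization over an intersection of many convex sets, in the oracle model of Wang, Chen, Liu and Gu. A call returns the projections of one point onto $M$ randomly drawn sets, which the algorithm can neither choose nor identify. For $m$ sets with linear regularity constant $\eta$, their methods have error of order $\sqrt{m/(M\eta k)}$ after $k$ iterations. We reduce this to $1/\sqrt k+m/(M\sqrt\eta\,k)$, so that the constraints disappear from the leading term. For arbitrary families with mean-square regularity constant $\rho$, we obtain $1/\sqrt k+1/\sqrt{\rho Mk}+1/(\sqrt\rho\,k)$. Under strong convexity both rates are squared. We prove matching lower bounds for all randomized algorithms in high dimension, with no logarithmic gap.

## 1. Introduction

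This paper concerns the problem
$$
\text{minimize }\ F(x)=\mathbf E[f(x;v)]\qquad\text{subject to }\ x\in X=\bigcap_\omega X_\omega, \tag{1}
$$
where $F$ is convex and possibly nonsmooth, and the sets $X_\omega\subset\mathbb R^n$ are closed and convex. The objective is available through stochastic subgradients with second moment at most $B^2$. The feasible set lies in a ball of radius $D$ and is available only through projections onto sampled sets $X_\omega$.

Random projection methods for (1) go back to Nedić [2] and to Wang and Bertsekas [3]. Wang, Chen, Liu and Gu [1] use one subgradient and $M$ sampled projections per iteration. For a family of $m$ sets they assume
$$
\max_{i\le m}\mathrm d^2(x,X_i)\ge\eta\,\mathrm d^2(x,X)\qquad\forall x\in\mathbb R^n. \tag{2}
$$
They note that their analysis also covers infinite families satisfying
$$
\mathbf E\,\mathrm d^2(x,X_\omega)\ge\rho\,\mathrm d^2(x,X)\qquad\forall x\in\mathbb R^n. \tag{3}
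$$
Put $C=M\eta/m$ in the first case and $C=\rho$ in the second. With the best stepsize, their optimality error after $k$ iterations is $O(BD/\sqrt{Ck})$. For $\sigma$-strongly convex $F$, their mean squared distance to the solution is $O(B^2\log k/(\sigma^2Ck))$.

Later work removes the logarithm and treats proximal steps, minibatches, functional constraints and adaptive stepsizes [4–7]. For nonsmooth convex objectives, these guarantees still use at least on the order of $\epsilon^{-2}$ constraint samples to reach accuracy $\epsilon$.

Faster methods are known under stronger access to the constraints. Kundu, Bach and Bhattacharyya [8] project onto all $m$ sets in each iteration. They need $O(1/\epsilon)$ iterations for smooth or structured objectives, and $O(1/\epsilon^2)$ for general ones. Thekumparampil et al. [9] handle nonsmooth stochastic objectives with $O(1/\epsilon)$ projections onto $X$ itself. The oracle of [1] offers neither kind of access. It also hides the indices, which is a known obstacle to variance reduction [13, 14].

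We determine the optimal rates for this oracle. There are three contributions.

(i) **Finite families.** Under (2), we remove $m$, $M$ and $\eta$ from the leading term of the error. The term that contains them is smaller than the bound of [1] by the factor $\sqrt{m/(Mk)}$.

(ii) **General families.** Under (3) alone, $M$ samples per iteration give an $M$-fold speedup, for all $M$ up to $\min\{1/\rho,k\}$.

(iii) **Lower bounds.** Every term in both rates is necessary. In particular, under (3) alone, order $1/(\rho\epsilon^2)$ sampled projections are needed even when the objective is a known linear function. So the acceleration in (i) cannot be extended to arbitrary families.

| | Rate in [1] | Optimal rate (this paper) |
|---|---|---|
| Condition (2) | $\sqrt{\dfrac{m}{M\eta k}}$ | $\dfrac1{\sqrt k}+\dfrac{m}{M\sqrt\eta\,k}$ |
| Condition (3) | $\dfrac1{\sqrt{\rho k}}$ | $\dfrac1{\sqrt k}+\dfrac1{\sqrt{\rho Mk}}+\dfrac1{\sqrt\rho\,k}$ |

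*Table 1. A rate $\varepsilon$ means error of order $BD\varepsilon$ for convex objectives, and squared distance of order $B^2\varepsilon^2/\sigma^2$ for strongly convex ones. The latter carries an extra $\log k$ in [1].*

Several of our tools are borrowed. The polyhedral-set step comes from [1]. Linearizing constraints at an averaged point follows Zhang and Lan [10], and the inner loop is a form of gradient sliding [11, 9]. The phase schedule is recursive regularization [16, 17]. The bound in (ii) parallels accelerated minibatching under interpolation [12]. The main new arguments are Theorem 1(a), where a SAGA-type estimator [15] appears only in the analysis, and the construction in Lemma 3.

Section 2 describes the algorithms. Section 3 couples their feasibility and optimality errors. Section 4 proves the upper and lower bounds, and Section 5 concludes.

**Notations.** We write $x'$ for the transpose, $\|x\|$ for the Euclidean norm, $\Pi_Y$ for the projection onto $Y$, and $\mathrm d(x,Y)$ for the distance to $Y$. We abbreviate $\mathrm d(x)=\mathrm d(x,X)$. An optimal solution is $x^*$, and $F^*=F(x^*)$. All constants in $O(\cdot)$ are absolute.

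## 2. Look-Ahead Polyhedral Projection Algorithms

The sampling oracle answers two kinds of calls, with fresh independent randomness each time.

- A *subgradient call* at $x$ returns a random vector $g(x,v)$.
- A *projection call* at $y$ returns $\Pi_{X_{\omega_1}}y,\dots,\Pi_{X_{\omega_M}}y$ for $M$ random indices.

Each returned point $p$ defines a *cut* $\{x:(y-p)'(x-p)\le0\}$, which contains $X$. Let $Q\supset X$ be a known closed ball with center $x_0$ and radius $D$. If every $X_\omega$ has diameter at most $D$, as in [1], any returned point can serve as $x_0$.

Algorithm 3 of [1] generates cuts at the current subgradient step. We generate them at a prediction of the running average. There are two feasibility schemes.

- **Cumulative scheme**, for condition (2). Each round makes $\lceil m/M\rceil$ projection calls. The polyhedron $\mathcal P_t$ is the intersection of all cuts from rounds $1,\dots,t$. Set $\ell=2$ and $\Lambda(T)=7/\sqrt\eta$.
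- **Memoryless scheme**, for condition (3). Each round makes one projection call, and $\mathcal P_t$ is the intersection of its $M$ cuts. Set $\ell=1$ and $\Lambda(T)=\sqrt{(6+4T/M)/\rho}$.

> **Algorithm 1: $\mathrm{Phase}(z_0,\mu,K)$**
>
> **Input:** $z_0\in Q$, $\mu>0$, integer $K\ge1$.
>
> Let $T$ be the least positive integer with $T\ge128K\Lambda(T)$. Set $J=\lceil K^2/T\rceil$, $\beta=\mu T/64$, $\gamma=\beta J$ and $u=z_0$.
>
> For $t=1,\dots,T$:
>
> **(1)** Make the projection calls of round $t$ at
> $$y_t=\frac{z_1+\dots+z_{t-1}+\ell z_{t-1}}{t-1+\ell},$$
> and form $\mathcal P_t$.
>
> **(2)** Repeat $J$ times: sample $g=g(u,v)$ and update
> $$u\leftarrow\Pi_{Q\cap\mathcal P_t}\Big(\frac{\mu z_0+\beta z_{t-1}+\gamma u-g}{\mu+\beta+\gamma}\Big).$$
>
> **(3)** Let $z_t$ be the average of these $J$ new values of $u$.
>
> **Output:** $\bar z=(z_1+\dots+z_T)/T$.

A phase approximates one proximal step for (1). The full method chains phases together.

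> **Algorithm 2: Look-Ahead Polyhedral Projection Method**
>
> **Input:** $K=2^S$, with $S\ge0$ an integer. Start from $x=x_0$.
>
> **(1)** In the convex case, set $\mu=B/(DK)$. In the $\sigma$-strongly convex case, set $\mu=\sigma/32$ and update $x\leftarrow\mathrm{Phase}(x,\mu,2^s)$ for $s=0,\dots,S$.
>
> **(2)** Update $x\leftarrow\mathrm{Phase}(x,8^s\mu,2^{-s}K)$ for $s=0,\dots,S$.
>
> **Output:** $x$.

## 3. Coupling of Feasibility and Optimality

We work under Assumption 1 and one of Assumptions 2 and 3.

**Assumption 1.** The function $F:\mathbb R^n\to\mathbb R$ is convex, and $X\subset Q$ is nonempty. For all $x\in Q$, we have $\mathbf E\,g(x,v)\in\partial F(x)$ and $\mathbf E\|g(x,v)\|^2\le B^2$.

**Assumption 2.** There are $m$ sets and (2) holds with $\eta\in(0,1]$. Each projection call draws $M\le m$ sets uniformly without replacement.

**Assumption 3.** Each projection call draws $M$ independent copies of a random index $\omega$. The map $\omega\mapsto\Pi_{X_\omega}x$ is measurable for every $x$, and (3) holds with $\rho\in(0,1]$.

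The cumulative scheme is used under Assumption 2, and the memoryless scheme under Assumption 3. Assumption 1 implies that $F$ is $B$-Lipschitz on $Q$.

### 3.1 Error Bounds for One Phase

Fix the inputs of Algorithm 1. The quantity that links the two errors is the total movement
$$
V^2=\sum_{t=1}^T\mathbf E\|z_t-z_{t-1}\|^2 .
$$

**Theorem 1 (Feasibility Error).** Let Assumption 1 hold.

(a) Under Assumption 2, for every $i\le m$,
$$\mathbf E\,\mathrm d^2(\bar z,X_i)\le\frac{(\mathrm d(z_0)+7V)^2}{T^2}.$$

(b) Under Assumption 3,
$$\mathbf E\,\mathrm d^2(\bar z)\le\frac{(6+4T/M)V^2}{\rho T^2}.$$

In part (a), a round may miss a constant fraction of the sets, and the algorithm never learns which ones. The bound nevertheless has no logarithmic factor.

The subgradient steps contribute a negative multiple of $V^2$, which absorbs these bounds and gives a contraction.

**Theorem 2 (Optimality Error).** Let Assumption 1 and either Assumption 2 or 3 hold. Let $\hat x$ minimize $G(x)=F(x)+\frac\mu2\|x-z_0\|^2$ over $X$, and put $R=\|z_0-\hat x\|$. Then
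$$
\mathbf E\|\bar z-\hat x\|^2\le\frac{R^2}{32}+\frac{129B^2}{\mu^2K^2}.
$$

### 3.2 Proofs of Theorems 1 and 2

We pass to homogeneous coordinates. Fix one constraint set $X_\omega$. For $Y=(s,\tau)\in\mathbb R^n\times(0,\infty)$, define
$$
p=\Pi_{X_\omega}(s/\tau),\qquad a=s-\tau p,\qquad \phi(Y)=\tfrac12\|a\|^2,\qquad A(Y)=(a,-a'p).
$$
Set $\phi(0)=0$ and $A(0)=0$. For a vector in $\mathbb R^{n+1}$, let $|\cdot|$ be the norm of its first $n$ coordinates. Put
$$
Z_t=(z_t,1),\qquad \Delta_t=Z_t-Z_{t-1},\qquad S_t=Z_1+\dots+Z_t,
$$
$$
Y_t=S_{t-1}+\ell Z_{t-1},\qquad W_t=S_t+(\ell-1)Z_t,\qquad A_t=A(Y_t).
$$
Then $2\phi(S_T)=T^2\mathrm d^2(\bar z,X_\omega)$. If $X_\omega$ is drawn in round $t$, its cut is $\{x:A_t'(x,1)\le0\}$. The vector $A_t$ is determined before round $t$. All these quantities are bounded, because the iterates lie in $Q$.

**Lemma 1.** The function $\phi$ is convex. With $r_t=|A_t-A(W_{t-1})|$, we have
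$$
|A(W_t)-A_t|\le\ell|\Delta_t|, \tag{4}
$$
$$
\phi(W_t)-\phi(W_{t-1})\le A_t'(Z_{t-1}+\ell\Delta_t)+\frac{\ell^2}2|\Delta_t|^2-\frac12r_t^2. \tag{5}
$$

*Proof.* Let $a,p$ belong to $Y$, and let $a_1,p_1$ belong to $W=(s_1,\tau_1)$. Then $A(Y)'Y=\|a\|^2$. The projection inequality gives
$$A(Y)'W=a'a_1+\tau_1a'(p_1-p)\le a'a_1.$$
Therefore
$$
\phi(Y)-\phi(W)\le A(Y)'(Y-W)-\tfrac12|A(Y)-A(W)|^2. \tag{6}
$$
This also holds for $W=0$, and it implies convexity.

Now suppose $\tau_1=\tau$. The map $I-\Pi_{\tau X_\omega}$ is nonexpansive, so $\|a_1-a\|\le|W-Y|$. Moreover,
$$
\phi(W)\le\tfrac12\|s_1-\tau p\|^2=\phi(Y)+A(Y)'(W-Y)+\tfrac12|W-Y|^2. \tag{7}
$$
Since $W_t=Y_t+\ell\Delta_t$ has the same last coordinate as $Y_t$, we obtain (4). Since $Y_t=W_{t-1}+Z_{t-1}$, adding (6) for $(Y_t,W_{t-1})$ to (7) for $(Y_t,W_t)$ gives (5). ∎

**Proof of Theorem 1.** (a) Apply Lemma 1 to $X_i$ with $\ell=2$. In each round, independently of the past, $X_i$ is drawn with a fixed probability $\pi\ge1-e^{-1}>1/2$. For the analysis only, toss an independent coin with success probability $1/(2\pi)$. Call the round *marked* if $X_i$ is drawn and the coin succeeds. This has conditional probability $1/2$.

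Let $\tilde A_0=0$. Let $\tilde A_t=A_t$ in marked rounds, and $\tilde A_t=\tilde A_{t-1}$ otherwise. Since $z_t$ satisfies every cut from rounds $1,\dots,t$,
$$
\tilde A_t'Z_t\le0. \tag{8}
$$
Given the past, $2\tilde A_t-\tilde A_{t-1}$ has mean $A_t$. Hence
$$
\mathbf E[A_t'(Z_{t-1}+2\Delta_t)]
=\mathbf E[2\tilde A_t'Z_t-\tilde A_{t-1}'Z_{t-1}]+2\,\mathbf E[(A_t-\tilde A_t)'\Delta_t]. \tag{9}
$$

Fix $j\le T$, and put
$$
U^2=\sum_{t\le j}\mathbf E|A_t-\tilde A_t|^2,\qquad r^2=\sum_{t\le j}\mathbf E r_t^2,\qquad d_0=|A(W_0)|=\mathrm d(z_0,X_i).
$$
Sum (9) over $t\le j$. Every $\tilde A_t'Z_t$ with $1\le t\le j$ receives a positive total coefficient, so these terms can be dropped by (8). The last coordinate of $\Delta_t$ is zero, so the remaining terms total at most $2UV$. Thus (5) yields
$$
2\,\mathbf E\phi(W_j)\le d_0^2+4UV+4V^2-r^2. \tag{10}
$$

To bound $U$, note that $\mathbf E|A_t-\tilde A_t|^2=\frac12\mathbf E|A_t-\tilde A_{t-1}|^2$. We have $|A_1-\tilde A_0|\le r_1+d_0$. For $t\ge2$, inequality (4) gives
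$$
|A_t-\tilde A_{t-1}|\le r_t+2|\Delta_{t-1}|+|A_{t-1}-\tilde A_{t-1}|.
$$
By Minkowski's inequality, $\sqrt2\,U\le r+2V+d_0+U$. So $U\le\frac52(r+2V+d_0)$. Substituting in (10) and using $10rV-r^2\le25V^2$, we get
$$
2\,\mathbf E\phi(W_j)\le d_0^2+10d_0V+49V^2\le(d_0+7V)^2.
$$
Finally, $S_j=(S_{j-1}+W_j)/2$ and $S_0=0$. By convexity and induction, the same bound holds for $2\,\mathbf E\phi(S_T)$. Since $d_0\le\mathrm d(z_0)$, part (a) follows.

(b) Here $\ell=1$ and $W_t=S_t$. Let $\bar\phi$ and $\bar A_t$ be the averages of $\phi$ and $A_t$ over the law of $\omega$. Let $\hat A_t$ be the average of $A_t$ over the $M$ sets drawn in round $t$. Then $\hat A_t'Z_t\le0$, and $\hat A_t$ has conditional mean $\bar A_t$. Hence
$$
\mathbf E[\bar A_t'Z_t]\le\mathbf E[(\bar A_t-\hat A_t)'Z_t]=\mathbf E[(\bar A_t-\hat A_t)'\Delta_t].
$$
Put $H^2=\max_{t\le T}2\,\mathbf E\bar\phi(W_t)$ and $\delta_t^2=\mathbf E|\Delta_t|^2$. By independence of the samples and (4),
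$$\mathbf E|\bar A_t-\hat A_t|^2\le(H+\delta_t)^2/M.$$
Average (5) over $\omega$, take expectations, and sum up to the index attaining $H$. This gives
$$
H^2\le V^2+\frac2{\sqrt M}\sum_{t\le T}(H+\delta_t)\delta_t
\le3V^2+2\sqrt{T/M}\,HV
\le3V^2+\frac{H^2}2+\frac{2T}MV^2.
$$
So $H^2\le(6+4T/M)V^2$. By (3), $\rho T^2\,\mathbf E\,\mathrm d^2(\bar z)\le H^2$. ∎

**Proof of Theorem 2.** Consider an inner step $u\to u^+$ of round $t$. The point $u^+$ minimizes
$$
g'x+\tfrac\mu2\|x-z_0\|^2+\tfrac\beta2\|x-z_{t-1}\|^2+\tfrac\gamma2\|x-u\|^2
$$
over a convex set containing $\hat x$. Thus the value at $\hat x$ exceeds the value at $u^+$ by at least $\frac{\mu+\beta+\gamma}2\|u^+-\hat x\|^2$. With $\bar g$ the conditional mean of $g$, we also have
$$
F(u^+)-F(\hat x)\le g'(u^+-\hat x)+(B+\|g\|)\|u^+-u\|+(\bar g-g)'(u-\hat x).
$$
The last term has mean zero. The middle term is at most $\frac\gamma2\|u^+-u\|^2+(B+\|g\|)^2/(2\gamma)$. Combining these facts,
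$$
\begin{aligned}
\mathbf E\Big[G(u^+)-G(\hat x)&+\tfrac{\mu+\beta}2\|u^+-\hat x\|^2+\tfrac\beta2\|u^+-z_{t-1}\|^2\Big]\\
&\le\mathbf E\Big[\tfrac\beta2\|z_{t-1}-\hat x\|^2+\tfrac\gamma2\|u-\hat x\|^2-\tfrac\gamma2\|u^+-\hat x\|^2\Big]+\frac{2B^2}\gamma.
\end{aligned}
$$
Average over the $J$ steps of a round and apply Jensen's inequality on the left. Then average over $t$, telescope, and apply Jensen's inequality again. Since $\beta/T=\gamma/(JT)=\mu/64$ and $JT\ge K^2$, we obtain
$$
\mathbf E\Big[G(\bar z)-G(\hat x)+\tfrac\mu2\|\bar z-\hat x\|^2\Big]+\frac{\mu V^2}{128}\le\frac{\mu R^2}{64}+\frac{128B^2}{\mu K^2}. \tag{11}
$$

Next we bound $G(\bar z)$ from below. On $Q$, the function $F$ agrees with the convex $B$-Lipschitz function $\min_{y\in Q}\{F(y)+B\|\cdot-y\|\}$. The optimality condition for this extension gives a vector $q$, normal to $X$ at $\hat x$, with $\|q\|\le B+\mu R$ and
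$$
G(x)-G(\hat x)\ge-q'(x-\hat x)+\tfrac\mu2\|x-\hat x\|^2\qquad\forall x\in Q. \tag{12}
$$
We claim that
$$
\mathbf E[q'(\bar z-\hat x)]\le\|q\|\frac{\Lambda(T)}T(R+V). \tag{13}
$$
Normality gives $q'(x-\hat x)\le\|q\|\,\mathrm d(x)$. Under Assumption 3, the claim therefore follows from Theorem 1(b).

Under Assumption 2, we have $q'(x-\hat x)\le\|q\|\eta^{-1/2}\max_i\mathrm d(x,X_i)$. By the minimax theorem on $Q$ and the simplex, there is a probability vector $(\pi_i)$ such that
$$
q'(x-\hat x)\le\|q\|\eta^{-1/2}\sum_i\pi_i\,\mathrm d(x,X_i)\qquad\forall x\in Q.
$$
This vector does not depend on the samples of the phase. So Theorem 1(a), together with $\mathrm d(z_0)\le R$, gives (13).

By the choice of $T$ and Young's inequality, the right side of (13) is at most
$$
\frac{(B+\mu R)(R+V)}{128K}\le\frac{\mu(R^2+V^2)}{128}+\frac{B^2+\mu^2R^2}{128\mu K^2}.
$$
Insert this and (12) into (11). The terms in $V^2$ cancel, and dividing by $\mu$ completes the proof. ∎

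## 4. Convergence Rate Analysis

We allow $k$ subgradient calls and $N\le k$ projection calls. The accounting of [1] is $N=k$. Define
$$
\varepsilon=\begin{cases}
\dfrac1{\sqrt k}+\dfrac m{M\sqrt\eta\,N}&\text{under Assumption 2},\\[3mm]
\dfrac1{\sqrt k}+\dfrac1{\sqrt{\rho MN}}+\dfrac1{\sqrt\rho\,N}&\text{under Assumption 3}.
\end{cases}
$$
We measure optimality and feasibility together by
$$
\mathcal E(x)=F(\Pi_Xx)-F^*+B\,\mathrm d(x).
$$

### 4.1 Upper Bounds

**Theorem 3 (Convergence Rates).** Let Assumption 1 and either Assumption 2 or 3 hold. There is an absolute constant $c_0>0$ with the following property. Let $x$ be the output of Algorithm 2 with the largest $K=2^S\le c_0/\varepsilon$, or let $x=x_0$ if $c_0/\varepsilon<1$. Then both budgets are respected, and:

(a) in the convex case, $\mathbf E\,\mathcal E(x)=O(BD\varepsilon)$;

(b) in the $\sigma$-strongly convex case, $\mathbf E\,\mathcal E(x)=O(B^2\varepsilon^2/\sigma)$ and $\mathbf E\|x-x^*\|^2=O(B^2\varepsilon^2/\sigma^2)$.

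*Proof.* A phase with parameter $K$ makes $O(mK/(M\sqrt\eta))$ projection calls under Assumption 2, and $O(K/\sqrt\rho+K^2/(\rho M))$ under Assumption 3. It makes $JT\le K^2+T$ subgradient calls. These costs sum geometrically over the phases, so the budgets hold for small $c_0$.

In case (b), strong monotonicity of the mean subgradients at two antipodal points of $Q$ gives $\sigma D\le B$. Hence, for $x\in Q$,
$$
\|x-x^*\|^2\le2\|\Pi_Xx-x^*\|^2+4D\,\mathrm d(x)\le\frac4\sigma\mathcal E(x).
$$
It therefore suffices to bound $\mathcal E$. If $c_0/\varepsilon<1$, both claims follow from $\mathcal E(x_0)\le2BD$. Otherwise $1/K=O(\varepsilon)$.

Consider step (2) of Algorithm 2, and write $\mu_s=8^s\mu$. Let phase $s$ have input $x^s$, output $x^{s+1}$ and exact proximal point $\hat x^{s+1}$. Put $\hat x^0=x^*$ and
$$
\Psi_s=\mathbf E\Big[F(\hat x^s)-F^*+\frac{\mu_s}2\|x^s-\hat x^s\|^2\Big].
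$$
Apply Theorem 2 conditionally on $x^s$. Then compare the minimizer $\hat x^{s+1}$ with the feasible point $\hat x^s$. This gives
$$
\Psi_{s+1}\le\mathbf E\Big[F(\hat x^{s+1})-F^*+\frac{\mu_s}8\|x^s-\hat x^{s+1}\|^2\Big]+\frac{516B^2}{2^s\mu K^2}
\le\Psi_s+\frac{516B^2}{2^s\mu K^2}.
$$
For the output $x=x^{S+1}$, let $e=\|x-\hat x^{S+1}\|$. Then
$$\mathcal E(x)\le F(\hat x^{S+1})-F^*+2Be,\qquad 2Be\le\frac{\mu_{S+1}}2e^2+\frac{B^2}{4\mu K^3},$$
where we used $\mu_{S+1}=8\mu K^3$. Consequently,
$$
\mathbf E\,\mathcal E(x)\le\frac\mu2\mathbf E\|x^0-x^*\|^2+\frac{1033B^2}{\mu K^2}. \tag{14}
$$
Taking $\mu=B/(DK)$ and $x^0=x_0$ proves (a).

For (b), consider phase $s$ of step (1). The inequalities $G(\hat x)\le G(x^*)$ and $F(\hat x)\ge F^*+\frac\sigma2\|\hat x-x^*\|^2$ imply $32\|\hat x-x^*\|^2+R^2\le\|z_0-x^*\|^2$. By Theorem 2,
$$
\mathbf E\|\bar z-x^*\|^2\le\frac1{16}\mathbf E\|z_0-x^*\|^2+\frac{258B^2}{4^s\mu^2}.
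$$
Since $D\le B/\sigma$, induction bounds the left side by $344B^2/(4^s\mu^2)$. Using this with $s=S$ in (14) proves (b). ∎

**Remark.** A standard finishing step [21, 1] makes the feasibility error exponentially small. Repeat $N'$ times: replace $x$ by the farthest of its $M$ sampled projections. This multiplies $\mathbf E\,\mathrm d^2(x)$ by at most $(1-C)^{N'}$. It does not increase the distance to any point of $X$, so $\mathcal E(x)$ at most doubles.

### 4.2 Lower Bounds

An algorithm may now be randomized, query arbitrary points, and use unlimited memory and computation. It may even be told the sampled indices after each call.

**Theorem 4 (Optimality of the Rates).** Fix $B,D,k,N,M$. For Assumption 2, fix $m\ge\max\{2,M\}$ and $\eta\le1/50$. For Assumption 3, fix $\rho\le1/50$. With an absolute constant $c>0$, the following hold in sufficiently large dimension.

(a) Every algorithm has a convex instance on which its output $\tilde x$ satisfies
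$$\mathbf E\,\mathcal E(\tilde x)\ge cBD\min\{1,\varepsilon\}.$$

(b) For fixed $0<\sigma\le B/(2D)$, every algorithm has a $\sigma$-strongly convex instance on which
$$\mathbf E\|\tilde x-x^*\|^2\ge c\min\{D^2,B^2\varepsilon^2/\sigma^2\}.$$

The instances satisfy Assumption 1 and the chosen sampling assumption, and all their constraint sets lie in $Q$.

By scaling, let $Q$ be the unit ball, $B=2$ and $\sigma\le1$. Single out one coordinate $h=h(x)$. Lemmas 2–4 use the known objective
$$F(x)=h+\tfrac\sigma2\|x\|^2$$
with exact gradients, where $\sigma=0$ in case (a). Subgradient calls then reveal nothing. We first reduce the task to hiding one direction.

**Lemma 2.** Let $\theta$ be a unit vector, $0<\kappa\le1$, and $\delta=\kappa^2/32$. Suppose that

1. $h(x)\ge\kappa\theta'x-\delta$ for all $x\in X$;
2. for every $s\in[0,1/2]$, some $x\in X$ has $\|x\|\le2s$ and $h(x)\le-\kappa s$;
3. $|\theta'\tilde x|\le\|\tilde x\|/4$.

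If $\sigma=0$, then $\mathcal E(\tilde x)\ge\kappa/8$. If $\kappa\le\sigma\le1$, then $\|\tilde x-x^*\|\ge\kappa/(20\sigma)$.

*Proof.* By conditions 1 and 3, every $x\in X$ satisfies
$$
h(x)\ge-\tfrac\kappa4\|x\|-\tfrac{5\kappa}4\|x-\tilde x\|-\delta. \tag{15}
$$
If $\sigma=0$, condition 2 gives $F^*\le-\kappa/2$. Applying (15) to $\Pi_X\tilde x$ gives $\mathcal E(\tilde x)\ge\kappa/4-\delta\ge\kappa/8$.

Otherwise take $s=\kappa/(4\sigma)$, which gives $F^*\le-\kappa^2/(8\sigma)$. Applying (15) to $x^*$ and minimizing over $\|x^*\|$ gives
$$
F^*\ge-\frac{\kappa^2}{32\sigma}-\frac{5\kappa}4\|x^*-\tilde x\|-\delta.
$$
Since $\delta\le\kappa^2/(32\sigma)$, the claim follows. ∎

Both constructions use two elementary facts. First, if $Y$ is closed, convex and contains $0$, then $\Pi_Q\Pi_Yx\in Q\cap Y$. Hence
$$
\mathrm d(x,Q\cap Y)\le\mathrm d(x,Q)+\mathrm d(x,Y). \tag{16}
$$
Second, let $b$ be one vector of a uniformly random orthonormal $r$-frame in $\mathbb R^{n_0}$. Let $y$ depend only on the other frame vectors and on independent randomness. Conditioning on these and applying Chebyshev's inequality gives
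$$
\mathbf P(|b'y|>\tau\|y\|)\le\frac1{(n_0-r)\tau^2}. \tag{17}
$$

The first construction gives the term $1/\sqrt{\rho MN}$. The difficulty is that an exact projection can average many inequalities and thereby expose $\theta$. We give each sampled set a private coordinate that prevents this averaging.

**Lemma 3.** Let $\rho\le1/50$, let $L\ge100\rho MN$ be an integer, and let $\kappa=1/(8\sqrt L)$. In sufficiently large dimension, there is a random instance satisfying Assumption 3 and conditions 1 and 2 of Lemma 2, on which every algorithm satisfies condition 3 with probability at least $1/2$.

*Proof.* *Construction.* Write $x=(\xi,h,w)\in\mathbb R^{n_0}\times\mathbb R\times\mathbb R^\nu$, with $w$ indexed by $\mathcal J=\{L+1,\dots,L+\nu\}$. Let $\theta,b_1,\dots,b_{L+\nu}$ be a uniformly random orthonormal frame in $\mathbb R^{n_0}$. Put $c_i=3^{-i}\delta$ for $i\le L$, and $c_i=0$ for $i\in\mathcal J$. Define
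$$
a_i=b_i+\kappa\theta,\qquad f_i(x)=a_i'\xi-h+c_i-\delta/2.
$$
The sets are $X_0=Q\cap\{w=0\}$ and, for $j\in\mathcal J$,
$$
X_j=\{x\in Q:\ f_j(x)+w_j\le0,\quad f_i(x)+2w_j\le0\ \text{ for all }i\ne j\}.
$$
A sample is $X_0$ with probability $1-25\rho$. Otherwise it is $X_j$ with $j$ uniform in $\mathcal J$, and we call it *informative*. The feasible set is
$$X=\{x\in Q:\ w=0,\ f_i(x)\le0\ \forall i\}.$$

*Regularity.* The inequalities defining $X_j$ have normals of length at most $3$. So $f_i(x)\le3\,\mathrm d(x,X_j)+2\|w\|$ for all $i$. Setting $w=0$, raising $h$, and using (16), we find
$$
\mathrm d(x)\le\mathrm d(x,Q)+\|w\|+\max_if_i(x)_+\le4\,\mathrm d(x,X_0)+3\,\mathrm d(x,X_j).
$$
Thus $\mathrm d^2(x)\le25(\mathrm d^2(x,X_0)+\mathrm d^2(x,X_j))$. Since $25\rho\le1/2$, this proves (3).

Averaging $f_j\le0$ over $j\in\mathcal J$ proves condition 1 when $\nu\ge4/\delta^2$. The point $(-s\theta,-\kappa s,0)$ proves condition 2.

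*A simulated oracle.* Let $j_1,j_2,\dots$ be the indices of the informative samples, and put $I_t=\{1,\dots,t\}\cup\{j_1,\dots,j_t\}$. Answer the $t$-th informative sample by projecting onto the relaxation of $X_{j_t}$ that keeps $Q$ and only the inequalities indexed by $I_t$. Answer samples of $X_0$ exactly. Stop with output $0$ if more than $L$ informative samples occur. By Markov's inequality, this has probability at most $1/4$.

Let $y=(\xi^y,h^y,w^y)$ be the query for the $t$-th informative sample, and let $x=(\xi,h,w)$ be the simulated answer. Given the indices and the algorithm's randomness, $y$ depends only on $(a_i)_{i\in I_{t-1}}$, and $x$ only on $(a_i)_{i\in I_t}$. Also, $j_t$ is independent of $y$.

Put $\tau=c_L/18$. Consider the event that $j_1,\dots,j_L$ are distinct and that, for every answered informative sample $t$,
$$
|w^y_{j_t}|\le\tau\|w^y\|,\qquad
|b_i'\xi^y|\le\tau\|\xi^y\|\ \ (i=t,j_t),\qquad
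|b_i'\xi|\le\tau\ \ (i\notin I_t). \tag{18}
$$
Distinctness or the first inequality fails with probability at most $L^2/\nu+L/(\nu\tau^2)$. The other inequalities are covered by (17). So the event has probability arbitrarily close to $1$ if we take $\nu$ large and then $n_0$ large.

*The simulation is exact on this event.* Write $j=j_t$. The optimality conditions for the relaxed projection give $\alpha\in(0,1]$ and multipliers $\lambda_i\ge0$, $i\in I_t$, with
$$
\xi=\alpha\xi^y-\sum_{i\in I_t}\lambda_ia_i,\qquad
w=\alpha w^y-\Gamma e_j,\qquad
\Gamma=\lambda_j+2\sum_{i\in I_t\setminus\{j\}}\lambda_i.
$$
Here $e_j$ is a coordinate vector, and $\alpha$ accounts for the multiplier of the ball.

Since $\|x\|\le1$, we have $\|\alpha w^y\|\le1+\Gamma$. By (18), $\Gamma\le1+\tau(1+\Gamma)$. Hence $\Gamma\le2$, $\|\alpha w^y\|\le3$ and $\|\alpha\xi^y\|\le4$. It follows that
$$
w_j\le3\tau-\lambda_j-2\lambda_t,\qquad b_t'\xi\ge-4\tau-\lambda_t,\qquad b_j'\xi\ge-4\tau-\lambda_j.
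$$
Take an omitted index $i\notin I_t$, and note that $c_i\le c_t/3$. Compare its inequality with the kept inequalities $t$ and $j$:
$$
\begin{aligned}
f_i(x)+2w_j&\le(b_i-b_t)'\xi+c_i-c_t\le5\tau+\lambda_t-\tfrac23c_t,\\
f_i(x)+2w_j&\le(b_i-b_j)'\xi+c_i+w_j\le8\tau-2\lambda_t+\tfrac13c_t.
\end{aligned}
$$
Twice the first line plus the second gives $3(f_i(x)+2w_j)\le18\tau-c_t\le0$. So $x\in X_j$, and $x$ is the true projection. The simulated and true runs therefore coincide, unless the simulation stops early.

*The output.* The $\xi$-part of the simulated output depends on at most $2L$ of the vectors $a_i$. For any coefficients $s_i$ on these indices,
$$
\theta'\sum s_ia_i=\kappa\sum s_i\le\kappa\sqrt{2L}\,\Big\|\sum s_ia_i\Big\|.
$$
So the component of $\theta$ in their span has length at most $\sqrt2/8<1/4$. Given these vectors, the remaining component of $\theta$ is rotationally invariant in the orthogonal complement. Thus the simulated output satisfies condition 3 with probability tending to $1$ as $n_0\to\infty$. Adding the failure probabilities completes the proof. ∎

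The second construction gives the terms of order $1/N$. It adapts the split chain of Woodworth and Srebro [20] so that the regularity constant does not depend on the length of the chain.

**Lemma 4.** Under Assumption 2, let $\zeta=4\sqrt\eta$ and $L\ge8MN/m$. Under Assumption 3, let $\zeta=4\sqrt{2\rho}$ and $L\ge N+1$. If $\zeta\le1$ and the integer $L$ is at least $1/\zeta$, the conclusion of Lemma 3 holds for the respective assumption with $\kappa=1/(2\zeta L)$.

*Proof.* Write $x=(\xi,h)$. Take a uniformly random orthonormal frame $b_1,\dots,b_{2L}$ in the $\xi$-space. Put $\xi_i=b_i'\xi$, $\theta=L^{-1/2}\sum_{i>L}b_i$ and $\tau=\delta L^{-3/2}$. For $l=1,2$, define
$$
f_l(\xi)=\frac{\xi_1}{2\sqrt L}+\Bigg(\sum_{\substack{2\le i\le2L\\ i\equiv l\ (\mathrm{mod}\ 2)}}(\xi_i-\xi_{i-1}-\tau)_+^2\Bigg)^{1/2},
\qquad X_l=\{x\in Q:f_l(\xi)\le\zeta h\}.
$$
Under Assumption 2, the other $m-2$ sets equal $Q$. Under Assumption 3, each of $X_1,X_2$ has probability $1/2$.

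The function $f_l(\xi)-\zeta h$ is $3$-Lipschitz. Raising $h$ and using (16) gives $\mathrm d(x)\le(4/\zeta)\max_l\mathrm d(x,X_l)$. This proves (2) or (3), respectively.

Each sum has at most $L$ terms. By the Cauchy–Schwarz inequality, every $x\in X$ satisfies
$$
\xi_i\le\sqrt L\,(f_1(\xi)+f_2(\xi))+2L\tau\le2\sqrt L\,\zeta h+2L\tau.
$$
Summing over $i>L$ and using $\kappa\le1/2$ proves condition 1. The point with $\xi=-sL^{-1/2}\sum_ib_i$ and $h=-\kappa s$ proves condition 2.

Consider the $t$-th call that draws $X_1$ or $X_2$. For each such set $X_l$, let $i_0\in\{t,t+1\}$ have the parity of $l$. Simulate the projection by dropping from $f_l$ the terms with $i>i_0$. By induction, the query depends only on $b_1,\dots,b_t$, and the answer only on $b_1,\dots,b_{i_0}$.

The dropped terms involve only later frame vectors. By (17), they vanish at all simulated answers with probability tending to $1$ as the dimension grows. On that event the simulation is exact.

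With probability at least $3/4$, there are fewer than $L$ such calls. Under Assumption 2 this follows from Markov's inequality, since their mean number is at most $2MN/m$. The simulated output then depends only on $b_1,\dots,b_L$. By (17), the additional probability that condition 3 fails tends to zero. ∎

**Proof of Theorem 4.** It suffices to treat each term of $\varepsilon$ separately.

For the terms containing $N$, apply Lemma 3 or 4 with the smallest admissible $L$. In case (b), increase $L$ if necessary until $\kappa\le\sigma$. If the term under consideration is $\varepsilon_1$, then $\kappa$ is at least a constant times $\min\{1,\varepsilon_1\}$ in case (a), and a constant times $\min\{\sigma,\varepsilon_1\}$ in case (b). Lemma 2 gives the bound on average over the random instance, and hence for some fixed instance.

The term $1/\sqrt k$ is classical [18]. Let all sets equal $Q$, and let $F_\pm=\pm\kappa h+\frac\sigma2\|x\|^2$ with $\kappa=1/(4\sqrt k)$. In the gradient, replace $\pm\kappa$ by a random sign with that mean. By Pinsker's inequality, the two laws of $k$ such signs are within total variation distance $1/3$. So for one of the two objectives, $h(\tilde x)$ fails to have the optimal sign with probability at least $1/3$. In that event $\mathcal E(\tilde x)\ge\kappa$ in case (a), and $\|\tilde x-x^*\|\ge\min\{1,\kappa/\sigma\}$ in case (b). ∎

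### 4.3 Summary and Discussions

Theorems 3 and 4 identify when constraint sampling costs only an absolute constant relative to projected stochastic gradient descent. Take $N=k$. Under (2), this happens exactly when $k$ is at least of order $m^2/(M^2\eta)$. Under (3) alone, it happens exactly when both $M$ and $k$ are at least of order $1/\rho$. For $M=1$, the tuned convex rate of [1] under (3) is therefore optimal, including its dependence on $\rho$.

The bounds count oracle calls and assume that the problem constants are known. A step of the memoryless scheme projects onto a ball intersected with $M$ halfspaces, which is comparable to Algorithm 3 of [1]. The cumulative scheme stores every cut of the current phase, so its subproblems are much larger.

The lower bounds concern dimension-free rates. Lemma 3 uses decreasing offsets, in the spirit of Nemirovski [19], and their geometric decay makes the dimension exponential in $L$.

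## 5. Conclusion

Generating cuts at a look-ahead average turns polyhedral-set projection into an optimal method for the sampling oracle of [1]. For finite families, the constraints affect only a term of order $1/k$. For general families, a term of order $1/\sqrt{\rho Mk}$ is unavoidable. We leave open whether the optimal finite-family rate can be attained while storing only $O(M)$ cuts.
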